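\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Var}{\operatorname{Var}}

\title{Mean-variance portfolio selection in Brownian markets:\\ exact Sharpe ratio thresholds for the effect of volatility\\ on the efficient frontier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether scaling up the volatility of a market must lower its mean-variance efficient frontier. With deterministic coefficients it must, but with random coefficients it need not. We find the exact dividing line for Brownian markets with bounded coefficients, nondegenerate volatility and a deterministic interest rate, allowing incompleteness and convex cone constraints. Consider all such markets in which the best conditional Sharpe ratio over the remaining horizon never exceeds $h$. Every rise of volatility by a constant factor weakly lowers the frontier in all of them if and only if $h\le\sqrt{e^{\pi/2}-1}\approx1.95$. Every fall by a constant factor weakly raises it if and only if $h\le1$. For rises by a random factor whose logarithm stays in an interval $[\eta k,k]$, with $\eta\in(0,1]$ fixed and $k>0$ arbitrary, the exponent $\pi/2$ becomes $2\arctan\eta$. These thresholds follow from optimal upper and lower bounds on the Sharpe ratio after the change. The counterexamples need only one stock in a complete market.
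\end{abstract}

\noindent\textbf{Highlights}
\begin{itemize}\itemsep0pt
\item With random coefficients, higher volatility can steepen the capital market line.
\item Optimal two-sided bounds on the Sharpe ratio after a rise or fall of volatility in Brownian markets.
\item Thresholds $\sqrt{e^{\pi/2}-1}$ for proportional rises and $1$ for proportional falls.
\item Allowing incompleteness and convex cone constraints does not lower the thresholds.
\end{itemize}

\section{Introduction}\label{sec1}

In the theory of Markowitz \cite{M52}, an investor judges a market by its efficient frontier. The continuous-time frontier was computed by Zhou and Li \cite{ZL00} for deterministic coefficients, and later for random coefficients, incomplete markets and cone constraints \cite{LZ02,L04,HZ05}. In these models a bond pays the interest rate $r$, and $n$ stocks have prices
\[
\dd P^i_t=P^i_t\Big(b^i_t\,\dd t+\sum_{j=1}^d\sigma^{ij}_t\,\dd W^j_t\Big),\qquad t\in[0,T].
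\]
Write $\mu=(b^1-r,\dots,b^n-r)^\top$. If $u_t$ is the vector of amounts held in the stocks, wealth evolves by
\[
\dd x_t=(r_tx_t+u_t^\top\mu_t)\,\dd t+u_t^\top\sigma_t\,\dd W_t,\qquad x_0=a.
\]
For a weight $\lambda>0$, the investor minimizes
\begin{equation}\label{mv}
\Var[x_T]-\lambda\E x_T .
\end{equation}
When $r$ is deterministic, the optimal wealth $\bar x$ satisfies
\begin{equation}\label{frontier}
\E\bar x_T=ae^{\int_0^Tr_t\dd t}+\frac{\lambda}{2}S_0^2,\qquad \Var[\bar x_T]=\frac{\lambda^2}{4}S_0^2 .
\end{equation}
Here $S_t$ is the best conditional Sharpe ratio obtainable by trading on $[t,T]$. Thus $S_0$ is the slope of the capital market line, and it determines the frontier.

Li, Shi and Wu \cite{LSW26} recently treated \eqref{mv} as a forward-backward control problem with initial-terminal cost coupling. They simulated the solution with volatility matrices $0.8\sigma$, $\sigma$ and $1.2\sigma$, and observed that the mean and the spread of optimal wealth decline as volatility grows. At the terminal time this is explained by their explicit frontier: for deterministic coefficients, replacing $\sigma$ by $\kappa\sigma$ divides $\log(1+S_0^2)$ by $\kappa^2$. Their general control framework admits random coefficients, which suggests repeating the experiment there. \emph{If volatility is multiplied by $\kappa>1$ at every time and in every state, and nothing else changes, must the efficient frontier fall?} Every instantaneous Sharpe ratio is divided by $\kappa$, so one expects that it must. Yet Example~\ref{ex} gives markets with $S_t<5.4$ throughout in which tripling the volatility makes the slope arbitrarily large.

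The closest earlier results are local. Backhoff and Silva \cite{BS17} proved that the mean-variance value is continuously differentiable in the coefficients, and second-order expansions in the market price of risk are known for expected utility \cite{LMZ18,MS19}. An example in \cite{BS18} shows that a larger market price of risk can lower logarithmic utility when the perturbation is made by a change of measure. The effect disappears in that example when the measure is kept fixed, as it is here. In one-period models, \cite{FP76} studies counterintuitive responses of holdings, rather than of values. On the probabilistic side, in a complete unconstrained market a bound on $S$ is a reverse H\"older inequality for the state price density. Kazamaki's theory \cite{K94} links such inequalities to BMO martingales, and Frei, Mocha and Westray \cite{FMW12} give sharp integrability conditions in the related power utility problem. These are finiteness results, and they do not order the two frontiers. We know of no earlier monotonicity threshold for this problem.

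We measure the size of a market by an upper bound on $S$, in the spirit of good-deal bounds \cite{CS00}. For Brownian markets satisfying Assumption (H1) below, we obtain three results.

\smallskip
\noindent (i) Let the volatility be multiplied by a process with values in a compact interval of $(0,\infty)$ that does not contain $1$. Given $S_0$ and an upper bound on $S$, we compute the infimum and the supremum of the new slope (Theorems~\ref{bounds} and~\ref{sharp}). We also determine when the supremum is infinite.

\smallskip
\noindent (ii) Fix $\eta\in(0,1]$ and consider all factors $\kappa_t$ with $\eta k\le\log\kappa_t\le k$ for some constant $k>0$. The bound $S\le h$ guarantees that none of them raises the frontier if and only if
\[
1+h^2\le e^{2\arctan\eta}
\]
(Theorem~\ref{main}). In particular, no positive bound on $S$ suffices for all random rises.

\smallskip
\noindent (iii) For constant factors, the exact thresholds are $h=\sqrt{e^{\pi/2}-1}$ for rises and $h=1$ for falls (Theorem~\ref{constant}).

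\smallskip
The proofs follow the special function method of Burkholder \cite{B84}, whose Bellman function form was applied to sharp reverse H\"older inequalities by Vasyunin \cite{V04}. Our special functions turn the solution of one quadratic backward stochastic differential equation (BSDE) into a supersolution or a subsolution of another.

Section~\ref{sec2} formulates and solves the general comparison problem. Section~\ref{sec3} derives the thresholds and gives an explicit example. Section~\ref{sec4} closes with open questions.

\section{A comparison problem for volatility shocks}\label{sec2}

Fix $T>0$. Let $W$ be a $d$-dimensional Brownian motion on a complete probability space $(\Omega,\mathcal F,\mathbb P)$, with augmented natural filtration $\mathbb F=(\mathcal F_t)$. We write $\E_t$ and $\Var_t$ for the conditional mean and variance given $\mathcal F_t$, and $\mathcal E$ for the stochastic exponential. The set $L^2_{\mathbb F}(0,T;U)$ consists of the $U$-valued progressively measurable processes with $\E\int_0^T|u_t|^2\dd t<\infty$. Inequalities between integrands hold $\dd t\otimes\dd\mathbb P$-a.e.

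\medskip
\noindent\textbf{Assumption (H1)} i) $r$ is deterministic, measurable and bounded. The processes $\mu$ and $\sigma$ are progressively measurable and bounded, and $\sigma\sigma^\top$ is uniformly positive definite (so $n\le d$).

\noindent ii) The admissible strategies are $u\in L^2_{\mathbb F}(0,T;U)$, where $U\subseteq\R^n$ is a nonempty closed convex cone.

\medskip
A \emph{market} is any model satisfying (H1). A \emph{one-stock market} is one with $n=d=1$ and $U=\R$. Put
\[
\varphi_t=\sigma_t^\top(\sigma_t\sigma_t^\top)^{-1}\mu_t,\qquad K_t=\sigma_t^\top U .
\]
The market price of risk $\varphi$ is bounded, and $K_t$ is a closed convex cone. The projection $\Pi_t$ onto $K_t$ is $1$-Lipschitz and positively homogeneous, and
\begin{equation}\label{proj}
\langle q,v\rangle\le|q|\,|\Pi_tv|\quad(q\in K_t),\qquad \langle\Pi_tv,v\rangle=|\Pi_tv|^2 .
\end{equation}
The substitution $q_t=e^{\int_t^Tr_s\dd s}\sigma_t^\top u_t$ identifies the admissible strategies with the set $\mathcal A$ of all $q\in L^2_{\mathbb F}(0,T;\R^d)$ such that $q_t\in K_t$. The excess gain on $[t,T]$ is
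\[
G_t(q)=x_T-e^{\int_t^Tr_s\dd s}x_t=\int_t^T\langle q_s,\varphi_s\dd s+\dd W_s\rangle .
\]
We define $S_t$ as the smallest nonnegative $\mathcal F_t$-measurable random variable such that
\[
\E_t[G_t(q)]\le S_t\sqrt{\Var_t[G_t(q)]}\qquad\text{for all }q\in\mathcal A .
\]

\noindent\textbf{Assumption (H2)} The constants $0<\kappa_-\le\kappa_+$ satisfy either $\kappa_->1$ (a \emph{rise}) or $\kappa_+<1$ (a \emph{fall}).

\medskip
A \emph{shock} is a progressively measurable process $\kappa$ with values in $[\kappa_-,\kappa_+]$. The shocked market has volatility $\kappa_t\sigma_t$ and the same $\mathbb P$, $r$, $\mu$ and $U$. Its quantities carry the superscript $\kappa$. It has the same cones $K_t$, and its market price of risk is $c_t\varphi_t$, where
\[
c_t=1/\kappa_t\in\mathcal C:=[c_-,c_+],\qquad c_-=1/\kappa_+,\quad c_+=1/\kappa_- .
\]

\noindent\textbf{Problem (VS)} Given $0<y\le\ell$, find the infimum and the supremum of $\log(1+(S_0^\kappa)^2)$ over all shocks and all markets such that $\log(1+S_0^2)=y$ and $\log(1+S_t^2)\le\ell$ a.s.\ for every $t$.

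\subsection{The backward equation for the Sharpe ratio}

Consider the BSDE
\begin{equation}\label{bsde}
\dd Y_t=-g(t,\varphi_t,Z_t)\,\dd t+\langle Z_t,\dd W_t\rangle,\quad Y_T=0,
\qquad g(t,v,z)=|\Pi_t(v-z)|^2-\tfrac12|z|^2 .
\end{equation}
This is a logarithmic form of the stochastic Riccati equation of \cite{LZ02,L04,HZ05}. The link with Sharpe ratios appears, without constraints, in \cite[Proposition 3.6]{CK07}. The results of this subsection are therefore essentially known. We prove them in the form that we need.

\begin{lemma}\label{verif}
Let (H1) hold, and let $\hat Y$ be a bounded It\^o process with $\dd\hat Y_t=-f_t\dd t+\langle\hat Z_t,\dd W_t\rangle$. Fix $t\in[0,T]$.

\noindent i) If $f\ge g(\cdot,\varphi,\hat Z)$ and $\hat Y_T\ge0$, then $\E_t[(1-G_t(q))^2]\ge e^{-\hat Y_t}$ for every $q\in\mathcal A$.

\noindent ii) If $f\le g(\cdot,\varphi,\hat Z)$ and $\hat Y_T\le0$, then $\E_t[(1-G_t(q))^2]\le e^{-\hat Y_t}$ for some $q\in\mathcal A$.
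\end{lemma}

\begin{proof}
Let $X_t=1$ and $\dd X_s=-\langle q_s,\varphi_s\dd s+\dd W_s\rangle$ for $s\ge t$, so that $X_T=1-G_t(q)$. The drift of $e^{-\hat Y}X^2$ is
\begin{equation}\label{drift}
e^{-\hat Y}\Big[X^2\big(f+\tfrac12|\hat Z|^2\big)-2X\langle q,\varphi-\hat Z\rangle+|q|^2\Big].
\end{equation}
Write $\nu=\Pi(\varphi-\hat Z)$.

In case i), let $\rho$ be the first zero of $X$, or $T$ if there is none. On $[t,\rho]$, \eqref{proj} shows that \eqref{drift} is at least $e^{-\hat Y}(X|\nu|-|q|)^2$. Since $\sup_sX_s^2$ is integrable,
\[
e^{-\hat Y_t}\le\E_t\big[e^{-\hat Y_\rho}X_\rho^2\big]\le\E_t[X_T^2].
\]

In case ii), use the feedback $q=X\nu$ on $[t,T]$, and $q=0$ before $t$. Then $X$ is a positive stochastic exponential, $q_s\in K_s$, and \eqref{drift} is nonpositive. Hence $e^{-\hat Y}X^2$ is a nonnegative supermartingale. This gives $\E_t[X_T^2]\le e^{-\hat Y_t}$, and also $\E X_\rho^2\le C$ for all stopping times $\rho$ in $[t,T]$. Apply It\^o's formula to $X^2$, localize, and use $2X\langle q,\varphi\rangle\le\frac12|q|^2+2X^2|\varphi|^2$. We obtain $\frac12\E\int_t^T|q_s|^2\dd s\le C+2CT\|\varphi\|_\infty^2$, so $q\in\mathcal A$.
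\end{proof}

We call $\hat Y$ a \emph{supersolution} in case i) and a \emph{subsolution} in case ii).

\begin{proposition}\label{rep}
Under (H1), equation \eqref{bsde} has a unique solution with $Y$ bounded. It lies below every supersolution and above every subsolution, and
\[
Y_t=\log(1+S_t^2).
\]
Problem \eqref{mv} has a solution, and every solution satisfies \eqref{frontier}.
\end{proposition}

\begin{proof}
By Kobylanski's theorem \cite{K00}, a scalar BSDE has a solution with $Y$ bounded if its terminal value is bounded and its driver is continuous in $z$ and bounded in absolute value by $C(1+|z|^2)$. This applies to \eqref{bsde}. By Lemma~\ref{verif}, $e^{-Y_t}$ is the minimum of $\E_t[(1-G_t(q))^2]$ over $\mathcal A$, and the minimum is attained. Uniqueness and the comparison statements follow from the same lemma. The choice $q=0$ gives $Y\ge0$.

Let $m$ and $V$ be the conditional mean and variance of $G_t(q)$. Since $\mathcal A$ is a cone, almost surely
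\[
1-2\alpha m+\alpha^2(m^2+V)\ge e^{-Y_t}\qquad\text{for all }\alpha\ge0 .
\]
Minimizing in $\alpha$ gives $(m^+)^2\le(e^{Y_t}-1)V$. For a minimizer $q$, equality holds at $\alpha=1$, so $m=m^2+V=1-e^{-Y_t}$. Then $m^2=(e^{Y_t}-1)V$, and $m,V>0$ wherever $Y_t>0$. Thus $S_t^2=e^{Y_t}-1$.

Now take $t=0$. Up to a constant, \eqref{mv} equals $V-\lambda m\ge V-\lambda S_0\sqrt V$, with equality on the nonnegative multiples of the minimizer. A strategy is therefore optimal exactly when $\sqrt V=\lambda S_0/2$ and $m=S_0\sqrt V$, and one such multiple is optimal.
\end{proof}

\begin{remark}
In a one-stock market, let $H=\mathcal E(-\int\varphi\,\dd W)$. On any stochastic interval where $(\hat Y,\hat Z)$ has the dynamics in \eqref{bsde}, It\^o's formula gives
\begin{equation}\label{HY}
\dd\big(H^2e^{\hat Y}\big)=H^2e^{\hat Y}(\hat Z-2\varphi)\,\dd W .
\end{equation}
Since $\sup_tH_t^2$ is integrable, it follows that
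\begin{equation}\label{RH}
e^{Y_t}=\E_t\big[(H_T/H_t)^2\big].
\end{equation}
\end{remark}

\subsection{Two-sided bounds}

For $p>0$ and $c\in\mathcal C$, define
\begin{equation}\label{w}
w(p,c)=\frac{p-c^2}{p\,[(p-c)^2+(1-c)^2p]} .
\end{equation}
The denominator is positive by (H2). The next lemma is the main step. Its proof uses only the Lipschitz property and the homogeneity of $\Pi_t$, which is why incompleteness and constraints do not worsen our bounds.

\begin{lemma}\label{key}
Let (H1)--(H2) hold. For $c\in\mathcal C$, $p>0$ with $p\ne c^2$, and $v,z\in\R^d$, put
\[
R=p\,g(t,v,z)+\frac{|z|^2}{2w(p,c)}-g(t,cv,pz).
\]
Then $(p-c^2)R\ge0$. If $K_t=\R^d$ and $(p-c^2)v=p(1-c)z$, then $R=0$.
\end{lemma}

\begin{proof}
Set $\alpha=\Pi_t(v-z)$ and $\beta=\Pi_t(cv-pz)-c\alpha$. Since $c\alpha=\Pi_t(cv-cz)$, we have $|\beta|\le|p-c|\,|z|$. Expanding \eqref{w} shows that
\[
\frac1{w(p,c)}=p-p^2+\frac{2p(p-c)^2}{p-c^2},
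\qquad\text{so}\qquad
R=p|\alpha|^2-|c\alpha+\beta|^2+\frac{p(p-c)^2}{p-c^2}|z|^2 .
\]
Completing the square,
\[
(p-c^2)R=\big|(p-c^2)\alpha-c\beta\big|^2+p\big((p-c)^2|z|^2-|\beta|^2\big)\ge0 .
\]
If $K_t=\R^d$, then $\alpha=v-z$ and $\beta=(c-p)z$. The last expression then equals $|(p-c^2)v-p(1-c)z|^2$.
\end{proof}

We now build the special functions. Let
\[
\Lambda_+(p)=\int_{c_+^2}^{p}\min_{c\in\mathcal C}|w(s,c)|\,\dd s\quad(p\ge c_+^2),
\qquad
\Lambda_-(p)=\int_{p}^{c_-^2}\min_{c\in\mathcal C}|w(s,c)|\,\dd s\quad(0<p\le c_-^2).
\]
Uniformly in $c\in\mathcal C$, we have $s^2w(s,c)\to1$ as $s\to\infty$ and $s|w(s,c)|\to1$ as $s\to0$. Hence $\Lambda_+$ is an increasing bijection onto $[0,\ell_\infty)$, where
\[
\ell_\infty:=\Lambda_+(\infty)<\infty ,
\]
and $\Lambda_-$ is a decreasing bijection onto $[0,\infty)$. For $\ell>0$ and $y\ge0$, define
\[
\Psi^\pm_\ell(y)=\int_0^y\Lambda_\pm^{-1}\big((\ell-s)^+\big)\,\dd s ,
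\]
with the convention $\Psi_\ell^+\equiv+\infty$ when $\ell\ge\ell_\infty$.

\begin{theorem}\label{bounds}
Let (H1)--(H2) hold, and suppose that $Y\le\ell$. Then, for every shock,
\[
\Psi^-_\ell(Y_t)\le Y^\kappa_t\le\Psi^+_\ell(Y_t),\qquad t\in[0,T].
\]
\end{theorem}

\begin{proof}
For the upper bound we may assume $\ell<\ell_\infty$. Take $\ell'\in(\ell,\ell_\infty)$ and $\psi=\Psi^+_{\ell'}$. This function is $C^2$ on $[0,\ell]$. There $p=\psi'$ satisfies $p>c_+^2$ and
\[
-\psi''=\frac1{\Lambda_+'(p)}\ge\frac1{w(p,c)}\qquad\text{for all }c\in\mathcal C .
\]
The process $\hat Y=\psi(Y)$ is bounded and vanishes at $T$. Put $p_t=\psi'(Y_t)$. It\^o's formula and Lemma~\ref{key} give $\hat Z_t=p_tZ_t$ and
\[
f_t=p_t\,g(t,\varphi_t,Z_t)-\tfrac12\psi''(Y_t)|Z_t|^2\ge g(t,c_t\varphi_t,\hat Z_t).
\]
So $\hat Y$ is a supersolution for the shocked market, and $Y^\kappa\le\psi(Y)$ by Proposition~\ref{rep}. Now let $\ell'\downarrow\ell$.

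For $\psi=\Psi^-_{\ell'}$ with $\ell'>\ell$, we have instead $0<p<c_-^2$ and $-\psi''\le1/w(p,c)$ for all $c\in\mathcal C$. Lemma~\ref{key} now gives $R\le0$. Hence $\psi(Y)$ is a subsolution, and we conclude in the same way.
\end{proof}

\subsection{Extremal markets}

To reach equality in Lemma~\ref{key}, we run equation \eqref{bsde} forward in time with a suitable $Z$. The risk premium is switched off when the solution reaches zero.

\begin{theorem}\label{sharp}
Under (H2), the infimum and the supremum in Problem (VS) are $\Psi_\ell^-(y)$ and $\Psi^+_\ell(y)$. In particular, the supremum is finite if and only if $\ell<\ell_\infty$. Both are approached by one-stock markets in which $\varphi$ is a positive constant up to a stopping time and zero afterwards.
\end{theorem}

\begin{proof}
By Theorem~\ref{bounds}, it suffices to construct the markets. Fix a sign, and assume $\ell<\ell_\infty$ if the sign is $+$. In Steps 1--4 we allow any $y>0$, and we put $\bar y=\max(y,\ell)$.

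\smallskip
\emph{Step 1: the coefficients.} Let $p_*=c_\pm^2$, and let $I$ be the compact interval with endpoints $p_*$ and $\Lambda_\pm^{-1}(\ell)$. Take a Lipschitz function $\gamma:I\to\mathcal C$ with $\gamma(p_*)^2=p_*$. The function
\[
\Lambda_\gamma(p)=\int_{p_*}^pw(s,\gamma(s))\,\dd s
\]
is strictly monotone on $I$, and $\Lambda_\gamma\ge\Lambda_\pm$. We may therefore define $p(s)=\Lambda_\gamma^{-1}((\ell-s)^+)\in I$ for $s\ge0$. Put $p(s)=p(0)$ for $s<0$, and
\[
\psi(s)=\int_0^sp(\xi)\,\dd\xi,\qquad \zeta(s)=A(p(s)),\qquad A(p)=\frac{p-\gamma(p)^2}{p\,(1-\gamma(p))}.
\]
On $I\times\mathcal C$ we have $|w(p,c)|\ge\delta|p-p_*|$ for some $\delta>0$. Thus $s\mapsto(p(s)-p_*)^2$ is Lipschitz. As $p-p_*$ has constant sign on $I$, the function $p(\cdot)$ is $\frac12$-H\"older. The function $A$ is Lipschitz and $A(p_*)=0$, so for $p,p'\in I$,
\[
|A(p)^2-A(p')^2|\le C|p-p'|\big(|p-p_*|+|p'-p_*|\big)=C\big|(p-p_*)^2-(p'-p_*)^2\big| .
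\]
Hence $\zeta$ is bounded and $\frac12$-H\"older, $\zeta^2$ is Lipschitz, and $\zeta=0$ on $[\ell,\infty)$.

\smallskip
\emph{Step 2: the market.} For $N>0$ with $N^2T\ge2\bar y$, consider
\begin{equation}\label{sde}
\dd\Xi_t=-N^2\big(1+\tfrac12\zeta(\Xi_t)^2\big)\dd t+N\zeta(\Xi_t)\,(\dd W_t+2N\dd t),\qquad\Xi_0=y .
\end{equation}
The process $W_t+2Nt$ generates $\mathbb F$ and is a Brownian motion under an equivalent measure. A scalar equation with bounded Lipschitz drift and bounded $\frac12$-H\"older diffusion coefficient has a unique strong solution \cite{YW71}. So \eqref{sde} has an adapted solution. It decreases whenever it exceeds $\ell$, and hence $\Xi\le\bar y$. Define the stopping times
\[
\tau=\inf\{t:\Xi_t=0\}\wedge\frac T2,\qquad \tau'=\tau+\frac{\Xi_\tau}{N^2}\le T .
\]
Take the one-stock market and the shock given by
\[
r=0,\qquad\sigma=1,\qquad\mu_t=\varphi_t=N\mathbf 1_{\{t\le\tau'\}},\qquad c_t=\gamma\big(p(\Xi_{t\wedge\tau})\big).
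\]
The solution of \eqref{bsde} is $(Y_t,Z_t)=(\Xi_t,N\zeta(\Xi_t))$ for $t\le\tau$, and $(Y_t,Z_t)=(N^2(\tau'-t)^+,0)$ for $t>\tau$. Thus $Y_0=y$ and $Y\le\bar y$.

\smallskip
\emph{Step 3: $Y_0^\kappa\to\psi(y)$ as $N\to\infty$.} The derivative $\psi'=p$ is absolutely continuous. We have $\psi''=-1/w(p,\gamma(p))$ on $(0,\ell)$, and we take $\psi''=0$ elsewhere. It\^o's formula holds for such a function, by the It\^o--Tanaka and occupation times formulas \cite[Chapter VI]{RY99}. We claim that, before $\tau$,
\[
\dd\psi(\Xi_t)=-g(t,c_tN,\hat Z_t)\,\dd t+\hat Z_t\,\dd W_t,\qquad\hat Z_t=Np(\Xi_t)\zeta(\Xi_t).
\]
When $\Xi_t<\ell$, this is the equality case of Lemma~\ref{key} with $v=N$ and $z=N\zeta(\Xi_t)$. When $\Xi_t\ge\ell$, it holds because $\zeta(\Xi_t)=0$ and $p(\Xi_t)=c_t^2$.

Let $H=\mathcal E(-\int c\varphi\,\dd W)$. By \eqref{HY}, the process $H^2e^{\psi(\Xi)-\psi(y)}$ stopped at $\tau$ is a stochastic exponential with bounded integrand $\hat Z-2cN$. It is therefore the density process of a probability $\Q$. Given $\mathcal F_\tau$, the variable $H_T/H_\tau$ is lognormal with second moment $e^{c_\tau^2\Xi_\tau}$. So \eqref{RH} yields
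\begin{equation}\label{err}
e^{Y_0^\kappa-\psi(y)}=\E^{\Q}\big[e^{c_\tau^2\Xi_\tau-\psi(\Xi_\tau)}\big].
\end{equation}
The exponent on the right is bounded uniformly in $N$, and it vanishes on $\{\tau<T/2\}$.

Before $\tau$ we have, for a $\Q$-Brownian motion $W^{\Q}$,
\[
\dd\Xi=N^2(\chi\zeta-1)\,\dd t+N\zeta\,\dd W^{\Q},\qquad\chi=2-\tfrac12\zeta+p\zeta-2\gamma(p),
\]
where all functions are evaluated at $\Xi$. Let $M=1+\sup\chi^2$, which does not depend on $N$. Since $\chi\zeta\le\frac12+\frac12M\zeta^2$, the $\Q$-drift of $e^{-M\Xi}$ satisfies
\[
N^2Me^{-M\Xi}\big(1-\chi\zeta+\tfrac12M\zeta^2\big)\ge\tfrac12N^2Me^{-M\bar y}.
\]
As $e^{-M\Xi_\tau}\le1$, we obtain $\E^{\Q}\tau=O(N^{-2})$. Hence $\Q(\tau=T/2)\to0$, and \eqref{err} gives $Y_0^\kappa\to\psi(y)$.

\smallskip
\emph{Step 4: the choice of $\gamma$.} Let $\gamma_*(p)$ be the smallest minimizer of $|w(p,\cdot)|$ on $\mathcal C$. It is a Borel function, so it is an a.e.\ limit on $I$ of Lipschitz functions $\gamma_j$ as in Step 1. By dominated convergence, $\Lambda_{\gamma_j}\to\Lambda_\pm$ uniformly on $I$. The inverses then converge uniformly on $[0,\ell]$, and the corresponding values $\psi_j(y)$ tend to $\Psi_\ell^\pm(y)$. For $y\le\ell$ this proves the theorem, except for the supremum when $\ell\ge\ell_\infty$.

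\smallskip
\emph{Step 5: the case $\ell\ge\ell_\infty$.} Apply Steps 1--4 with $\ell'<\ell_\infty$ in place of $\ell$. The resulting markets satisfy $Y\le\max(y,\ell')\le\ell$. For $\ell'$ close to $\ell_\infty$, the supremum is therefore at least
\[
\Psi^+_{\ell'}(y)\ge\int_{(\ell_\infty-y)^+}^{\ell'}\Lambda_+^{-1}(s)\,\dd s .
\]
Substitute $s=\Lambda_+(p)$. Since $p\Lambda_+'(p)\sim1/p$ as $p\to\infty$, the right side tends to infinity as $\ell'\uparrow\ell_\infty$.
\end{proof}

\section{Efficient frontiers}\label{sec3}

By \eqref{frontier}, a shock moves the frontier, the optimal terminal mean and the optimal terminal variance in the direction in which it moves $S_0$. We first treat random shocks, and then specialize to the constant factors used in \cite{LSW26}.

\subsection{General shocks}

Under (H2), put $\ell_*=\Lambda_+(1)$ for a rise and $\ell_*=\Lambda_-(1)$ for a fall.

\begin{proposition}\label{crit}
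Let (H1)--(H2) hold.

\noindent i) Suppose $Y\le\ell_*$. Then $S_t^\kappa\le S_t$ for a rise and $S^\kappa_t\ge S_t$ for a fall. The inequality is strict on $\{S_t>0\}$.

\noindent ii) Let $\ell>\ell_*$. There are a one-stock market with $Y\le\ell$ and a shock such that $S_0^\kappa>S_0$ in the case of a rise, and $S_0^\kappa<S_0$ in the case of a fall. Here $S_0$ can be arbitrarily small.
\end{proposition}

\begin{proof}
Consider a rise, so that $\ell_*<\ell_\infty$. For $s>0$ we have $(\Psi^+_{\ell_*})'(s)<\Lambda_+^{-1}(\ell_*)=1$. Hence $\Psi^+_{\ell_*}(y)<y$ for $y>0$, and Theorem~\ref{bounds} gives i). For ii) we may assume $\ell<\ell_\infty$. Then $(\Psi_\ell^+)'(0)>1$, so $\Psi_\ell^+(y)>y$ for all small $y>0$, and Theorem~\ref{sharp} applies. For a fall, use $\Psi^-$. The inequalities for the derivative are reversed because $\Lambda_-$ is decreasing.
\end{proof}

For $0<\eta\le1$, call a progressively measurable process $\kappa$ an \emph{$\eta$-balanced rise} if $\eta k\le\log\kappa_t\le k$ for some constant $k>0$. The $1$-balanced rises are the constants $\kappa>1$.

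\begin{theorem}\label{main}
Let $0<\eta\le1$ and $h>0$. The following are equivalent.

\noindent a) In every market satisfying (H1) and $S\le h$, every $\eta$-balanced rise gives $S^\kappa_0\le S_0$.

\noindent b) $1+h^2\le e^{2\arctan\eta}$.

\noindent If b) holds, then in these markets $S_t^\kappa\le S_t$ for all $t$, strictly on $\{S_t>0\}$. If b) fails, there is a one-stock counterexample for every sufficiently small $k$.
\end{theorem}

\begin{proof}
Let $k_\pm=\log\kappa_\pm>0$. We show that
\begin{equation}\label{sandwich}
2\arctan\frac{k_-}{k_+}<\ell_*\le2e^{k_+}\arctan\frac{k_-}{k_+}.
\end{equation}
The theorem then follows from Proposition~\ref{crit} with $k_-=\eta k$ and $k_+=k$.

Substituting $p=e^{-s}$ and $c=e^{-j}$ in the integral $\Lambda_+(1)$ gives
\[
\ell_*=\int_0^{2k_-}\min_{k_-\le j\le k_+}F(s,j)\,\dd s,
\qquad
F(s,j)=\frac{e^j-e^{s-j}}{4\sinh^2\frac{s-j}2+4\sinh^2\frac j2}.
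\]
We compare $F$ with
\[
F_0(s,j)=\frac{2j-s}{(s-j)^2+j^2}.
\]
Let $0\le s<2j$. The ratio of the numerators is the average of the exponential function over $[s-j,j]$, so it lies between $(\sinh j)/j$ and $e^j$. Since $|s-j|\le j$, the ratio of the denominators lies between $1$ and $4\sinh^2(j/2)/j^2$. Therefore
\begin{equation}\label{FF}
1<\frac j2\coth\frac j2\le\frac{F(s,j)}{F_0(s,j)}\le e^j .
\end{equation}

Next, $1/F_0(s,j)=2j^2/(2j-s)-s$ is convex in $j>s/2$. So the minimum of $F_0(s,\cdot)$ on $[k_-,k_+]$ is attained at an endpoint. Comparing the two values, it is attained at $k_+$ for $s\le s_0$ and at $k_-$ for $s\ge s_0$, where $s_0=2k_-k_+/(k_-+k_+)$. Put $\vartheta=(k_+-k_-)/(k_++k_-)$, and substitute $\xi=s/j-1$ on each of the two pieces. This gives
\[
\int_0^{2k_-}\min_jF_0(s,j)\,\dd s
=\Big(\int_{-1}^{-\vartheta}+\int_\vartheta^1\Big)\frac{1-\xi}{1+\xi^2}\,\dd\xi
=\frac\pi2-2\arctan\vartheta=2\arctan\frac{k_-}{k_+}.
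\]
Together with \eqref{FF}, this proves \eqref{sandwich}.
\end{proof}

\begin{remark}\label{primitive}
The hypothesis can be checked from the coefficients. If $\int_0^T|\varphi_t|^2\dd t\le\ell$ a.s., then $\ell-\int_0^t|\varphi_s|^2\dd s$ is a supersolution, and so $Y\le\ell$. For instance, if $|\varphi|\le\frac12$ and $T\le2\pi$, no constant rise of volatility raises the frontier.
\end{remark}

\begin{remark}
The reversal comes from hedging demand in the sense of Merton \cite{M73}. By the proof of Lemma~\ref{verif}, the optimal position in the markets of Theorem~\ref{sharp} has the sign of $\varphi-Z$, which is $N(1-\zeta)$ before $\tau$. In the counterexamples for a rise, $p>1$ and hence $\zeta>1$ near $\Xi=0$. There the investor is short a stock with a positive premium, and a lower price of risk makes this hedge cheaper.

The appreciation rate in the counterexamples can be made constant. Replace $\varphi=0$ by $\varphi=\varepsilon$ after $\tau'$. Since $Z=Z^\kappa=0$ there, comparison shows that $Y$ and $Y^\kappa$ change by at most $\varepsilon^2T$ and $c_+^2\varepsilon^2T$. Starting from a slightly smaller $\ell$, we see that Proposition~\ref{crit} ii) persists for small $\varepsilon>0$. Now take $\mu=1$ and $\sigma=1/\varphi$. The only randomness in the coefficients of this market is a single upward jump of the volatility.
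\end{remark}

\subsection{Proportional shocks}

We now take $\kappa$ constant. Rises and falls turn out to have different thresholds.

\begin{theorem}\label{constant}
Let $h>0$, and let $\mathcal M_h$ be the class of markets satisfying (H1) and $S\le h$.

\noindent i) $S_0^\kappa\le S_0$ for all markets in $\mathcal M_h$ and all constants $\kappa>1$ if and only if $h\le\sqrt{e^{\pi/2}-1}$. In that case, whenever $S_0>0$, the slope $S_0^\kappa$ and the mean and variance of optimal terminal wealth are strictly decreasing in $\kappa\in[1,\infty)$.

\noindent ii) $S_0^\kappa\ge S_0$ for all markets in $\mathcal M_h$ and all constants $\kappa\in(0,1)$ if and only if $h\le1$.
\end{theorem}

\begin{proof}
i) The equivalence is Theorem~\ref{main} with $\eta=1$. Let $1\le\kappa_1<\kappa_2$. By that theorem, the market with volatility $\kappa_1\sigma$ is again in $\mathcal M_h$. Its slope is positive, by the lower bound in Theorem~\ref{bounds}. Applying the factor $\kappa_2/\kappa_1$ to it gives $S_0^{\kappa_2}<S_0^{\kappa_1}$. The remaining claims follow from \eqref{frontier}.

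ii) Write $c=1/\kappa=e^k$ with $k>0$. Substitute $p=ce^{\xi}$ in $\ell_*=\int_1^{c^2}|w(p,c)|\,\dd p$. Then
\[
\ell_*=\int_{-k}^k\frac{e^{-\xi}-e^{-k}}{2(\cosh\xi+\cosh k-2)}\,\dd\xi
=\int_0^k\frac{\sinh\xi+(e^{-\xi}-e^{-k})}{\cosh\xi+\cosh k-2}\,\dd\xi .
\]
The term $\sinh\xi$ contributes exactly $\log2$. The remaining term contributes a positive amount less than $1/(\cosh k-1)$. Thus $\ell_*>\log2$ for every $k$, and $\ell_*\to\log2$ as $k\to\infty$. By Proposition~\ref{crit}, the stated property holds exactly when $\log(1+h^2)\le\log2$.
\end{proof}

For a single factor $\kappa\ne1$ the thresholds have closed forms. Let $c=1/\kappa$ and $B(p)=(p-c)^2+(1-c)^2p$. Then
\[
w(p,c)=-\frac1p+\frac{B'(p)}{2B(p)}+\frac{(1-c)(3-c)}{2B(p)} .
\]
Suppose $\Delta:=6\kappa-\kappa^2-1>0$. Integrating from $c^2$ to $1$, and from $c^2$ to $\infty$, gives
\begin{align*}
\ell_*&=\frac{2(3\kappa-1)}{\sqrt\Delta}\arctan\frac{\sqrt\Delta}{\kappa+1}-\log\kappa,\\
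\ell_\infty&=\frac{3\kappa-1}{\sqrt\Delta}\Big(\frac\pi2\operatorname{sgn}(\kappa-1)+\arctan\frac{3-\kappa}{\sqrt\Delta}\Big)-\log\big(\sqrt2\,|\kappa-1|\big).
\end{align*}
The table lists the corresponding bounds on $S$, rounded to two decimals. Above the first, the frontier can move in the unexpected direction. From the second onwards, the new slope has no upper bound.
\[
\begin{array}{c|ccccc}
\kappa&0.8&\to1&1.2&2&3\\\hline
\sqrt{e^{\ell_*}-1}&1.81&1.95&2.09&2.58&3.14\\
\sqrt{e^{\ell_\infty}-1}&1.03&\infty&7.16&5.12&5.39
\end{array}
\]
The next example reaches the last entry by a direct computation, without using Theorem~\ref{sharp}.

\begin{example}\label{ex}
Let $X_t=W_t+\frac23t$, and let $D_t=\max_{s\le t}X_s-X_t$ be its drawdown. Let $\tau$ be the first time that $D$ reaches $L=3\pi/\sqrt8$. Consider a one-stock market with $\varphi_t=\mathbf 1_{\{t\le\tau\}}$. For a constant $\kappa=1/c$, formula \eqref{RH} and Girsanov's theorem give
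\[
1+(S_t^\kappa)^2=\E_t^{\Q_c}\big[e^{c^2(\tau\wedge T-t)^+}\big],
\]
where $W_t+2ct$ is a Brownian motion under $\Q_c$.

For $c=1$, the process $D$ is a reflected Brownian motion with drift $4/3$ under $\Q_1$. The function
\[
\phi(s)=e^{-4s/3}\Big(\cos\frac{\sqrt2\,s}3+\sqrt8\,\sin\frac{\sqrt2\,s}3\Big)
\]
is positive and decreasing on $[0,L]$. It satisfies $\frac12\phi''+\frac43\phi'+\phi=0$ and $\phi'(0)=0$. Hence $e^{t\wedge\tau}\phi(D_{t\wedge\tau})$ is a $\Q_1$-martingale, and for all $t$ and $T$,
\[
1+S_t^2\le\frac{\phi(0)}{\phi(L)}=\frac{e^{\pi\sqrt2}}{\sqrt8}.
\]
This number equals $e^{\ell_\infty}$ for $\kappa=3$, and it gives $S_t<5.4$.

For $c=1/3$, the process $X$ is a Brownian motion under $\Q_{1/3}$. By L\'evy's theorem, $1+(S_0^\kappa)^2=\E[e^{(\rho\wedge T)/9}]$, where $\rho$ is the exit time of a Brownian motion from $(-L,L)$. Since $1/9=\pi^2/(8L^2)$, we have $\E e^{\rho/9}=\infty$. So after the volatility is tripled, the slope tends to infinity with $T$. Brownian scaling transfers these markets to any fixed horizon.
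\end{example}

\section{Conclusion}\label{sec4}

The response to volatility observed in \cite{LSW26} extends to markets with random coefficients satisfying (H1), as far as the mean and variance of terminal wealth are concerned, provided that conditional Sharpe ratios stay below an explicit level. The best level is $\sqrt{e^{\pi/2}-1}$ for proportional rises, $1$ for proportional falls, and $\sqrt{e^{2\arctan\eta}-1}$ for $\eta$-balanced rises. Above these levels the response can be reversed in a complete market with one stock. Our argument uses continuous prices and a deterministic interest rate, and we leave open the thresholds for models with jumps or random rates. We also do not determine the best constant in the sufficient condition of Remark~\ref{primitive}.

\end{document}
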